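\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\chol}{\mathrm{chol}}

\title{Minimax Detection of Differential Regulators in Dense Gaussian DAGs with an Application to Multi-task Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how Gaussian directed acyclic graph (DAG) models on $p$ nodes can be compared when each is too dense to be estimated. A node is a differential regulator if the weight of one of its outgoing edges differs between data sets. We assume that the covariance matrices are well conditioned, that the error covariance is shared, and that there are at most $s$ such nodes. The graphs may be complete, their orderings may be unknown and different, and the errors may be correlated. Given of order $n\gtrsim s\log p$ observations from each of two data sets, we construct a valid polynomial-time test of whether a node is a regulator. Without any faithfulness assumption, its miss probability, integrated over any one outgoing weight, is $O(n^{-1/4}+\sqrt{s\log p/n})$ at a fixed level. For $3\le s\le p^{\eta}$ with $\eta<1/2$, this rate is minimax, even among sparse unconfounded DAGs. We then consider a bounded number of edges whose weights vary independently, with bounded densities, across $K$ data sets of size $O(\log p)$. Under an unknown common ordering, we estimate the counterfactual maps between the data sets. Under a known one, we recover all changed edges once $K$ exceeds their maximum out-degree, and with correlated errors this threshold is exact.
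\end{abstract}

\section{Introduction}
Differential DAG analysis asks how a causal network changes from one population to another, for example between two subtypes of a tumor. \citet{lizhou} treat it as a multi-task learning problem. They fit $K$ sparse Gaussian DAGs with a common ordering and one error variance per node, and they expect that a consistency theory would need an assumption such as strong faithfulness. Other joint methods also rely on sparse graphs with a common ordering \citep{wang20,chang}. The object of interest, however, is the difference. One would like the sample size to depend on how much has changed, however complicated the shared network is.

This is the aim of the direct methods of \citet{wang18}, \citet{ghoshal} and \citet{bystrova}. The closest guarantee is that of \citet{ghoshal}, who build on \citet{zhao}. Under shared error variances, a common ordering, incoherence and a faithfulness-type condition, they recover the changed edges from $O(q^2\log p)$ samples. Here $q$ counts the nonzero entries in differences of precision matrices. A single changed edge into a node with many parents can make $q$ of order $p$, so dense networks are not covered in general. They leave the case of different orderings open. Dense regressions with sparse differences have also been studied \citep{gao,cho}, but there the response is given and no direction has to be inferred.

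We first study the nodes at which the changed edges start. We call them differential regulators; in a gene network they are the genes whose action on other genes has been altered. \citet{ghoshal} observe that the residual variance of any other node, given all remaining nodes, is the same in both populations. Related node-based ideas appear in the undirected model of \citet{mohan} and in the comparison of nodewise Lasso fits by \citet{grechkin}. The obstacle is that a residual variance in a dense model with unknown covariance cannot be estimated consistently from $p^{1-c}$ observations, for any $c>0$ \citep{verzelen,kong}. See \citet{lu} for recent work on linear functionals of such models.

Our main result is that regulators can nevertheless be detected as accurately as in a sparse network. For well-conditioned models with a shared error covariance and at most $s$ regulators, we give a valid test whose integrated miss probability is $O(n^{-1/4}+\sqrt{s\log p/n})$. For $3\le s\le p^\eta$ with $\eta<1/2$, we prove a matching lower bound using DAGs with at most $s$ edges. The test needs no ordering, no sparsity of the networks, no faithfulness and no independence among the errors. It rests on two facts. Although a column of a dense precision matrix cannot be estimated, its defining equations can be solved to accuracy $\sqrt{\log p/n}$ in the supremum norm. Any such approximate solution can then be carried to the second population by a sparse correction, and its bias cancels in the comparison.

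We then apply the test to multi-task structure learning, in a model where a few edges receive independent random weights in each data set. If a common ordering exists but is unknown, we estimate the map that sends an observation to its counterfactual in the baseline population. If the ordering is known and each node has at most $d$ changed outgoing edges, then $d+1$ data sets reveal all changed edges. With $d$ data sets and correlated errors, this can fail even with infinitely many observations. For a bounded number of changed edges, both procedures need $O(\log p)$ observations per data set.

Section~\ref{sec:reg} presents the model, the test and the minimax theorem. Section~\ref{sec:dag} treats the multi-task problem, and Section~\ref{sec:end} lists what remains open. All proofs are in the appendices.

\section{Detection of Differential Regulators}\label{sec:reg}
\subsection{Model and Conditions}
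Write $[p]=\{1,\dots,p\}$ and let $e_1,\dots,e_p$ be the coordinate vectors. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_{(s)}=\max_{|S|\le s}\|x_S\|$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $\kappa$ below.

We observe $K\ge2$ independent data sets. The $k$-th consists of $2n$ independent copies of the solution of
\begin{equation}\label{eq:sem}
X^{(k)}=(B^{(k)})^\T X^{(k)}+\zeta,\qquad \zeta\sim\mathcal N_p(0,\Psi),
\end{equation}
where $B^{(k)}$ is the weighted adjacency matrix of a DAG and $B^{(k)}_{ij}$ is the weight of $i\to j$. The unknown matrix $\Psi$ is the same for all $k$. It need not be diagonal, so hidden confounding is allowed. The covariance matrix $\Sigma^{(k)}$ of $X^{(k)}$ has inverse
\begin{equation}\label{eq:prec}
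\Omega^{(k)}=(I-B^{(k)})\Psi^{-1}(I-B^{(k)})^\T .
\end{equation}
The first data set serves as a baseline. For $k\ge2$, the changes and the \emph{differential regulators} are
\[
\Delta^{(k)}=B^{(k)}-B^{(1)},\qquad T_k=\{i:\Delta^{(k)}_{ij}\ne0\text{ for some }j\}.
\]
We use two conditions, in which $\kappa\ge2$ and the integer $s\ge1$ are known.
\begin{enumerate}[label=(\arabic*)]
\item The eigenvalues of $\Psi$ and of every $\Sigma^{(k)}$ lie in $[1/\kappa,\kappa]$.
\item $|T_k|\le s$ for every $k\ge2$.
\end{enumerate}
Condition (1) bounds the Euclidean norm of the weights at each node, but not their number. Condition (2) allows a regulator to change any number of outgoing edges, by arbitrarily small amounts. Edges may also be reversed.

No valid test has power at every large change. Take $p=2$, $\Psi=I$, and an edge $1\to2$ with weight $b$ in the first data set and $-b$ in the second. The same two distributions arise from an edge $2\to1$ with shared error variances, and in that model node 1 is not a regulator. Faithfulness assumptions exclude such parameters. In the spirit of \citet{uhler}, we measure their volume instead.

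Fix a node $i$ and an index $k\ge2$. A \emph{line} is a family of models in which one weight $B^{(k)}_{ih}=\xi$ varies, all other parameters are fixed, and the $k$-th graph together with the edge $i\to h$ is acyclic. Let $\Xi$ be the set of $\xi$ for which Condition (1) holds. The \emph{blind length} of a test $\phi$ is
\[
\ell(\phi)=\sup_{\text{lines}}\ \int_\Xi \bbP_\xi(\phi\text{ does not flag }i)\,d\xi .
\]
If one outgoing weight of $i$ is drawn from a slab prior on $\Xi$ with density at most $1/\rho$, then $i$ is missed with probability at most $\ell(\phi)/\rho$, whatever the other parameters are.

\subsection{A Test Based on Approximate Inversion}
Split each data set into two halves of size $n$. Let $\widehat\Sigma^{(k)}$ and $\widetilde\Sigma^{(k)}$ be the uncentered sample covariance matrices of the first and second halves. For a level $\alpha$, put
\[
\lambda=\sqrt{\frac{\log p}{n}},\qquad r_n=\sqrt{\frac{s\log p}{n}}+\Bigl(\frac{\log(1/\alpha)}{n}\Bigr)^{1/4}.
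\]
Algorithm~\ref{alg} uses two sufficiently large constants $C_1,C_2$ that depend only on $\kappa$. It makes one pass through the baseline data and solves one Lasso problem.

\begin{algorithm}[ht]
\caption{Test of whether $i\in T_k$}\label{alg}
\begin{enumerate}[leftmargin=*]
\item Let $x_1,\dots,x_n$ be the first half of data set 1, and set $G_0=0\in\bbR^p$. For $t=1,\dots,n$, compute
\[
f_t=\sinh(\lambda G_{t-1}),\qquad u_t=\kappa f_t/\|f_t\|,\qquad G_t=G_{t-1}+e_i-x_tx_t^\T u_t,
\]
where $\sinh$ acts coordinatewise and $u_t=0$ if $f_t=0$. Set $u=n^{-1}\sum_tu_t$.
\item Let $\widehat v$ minimize $(u+v)^\T\widehat\Sigma^{(k)}(u+v)+2C_1\lambda\|v\|_1$ subject to $v_i=0$. Obtain $v$ by keeping the $s$ entries of $\widehat v$ that are largest in absolute value. Set $w=u+v$.
\item Flag $i$ unless all of the following hold:
\[
\|w\|\le C_2,\qquad \|\widetilde\Sigma^{(k)}w-e_i\|_{(s)}\le C_2r_n,\qquad
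|w^\T\widetilde\Sigma^{(k)}w-u^\T\widetilde\Sigma^{(1)}u|\le C_2r_n^2 .
\]
\end{enumerate}
\end{algorithm}

Step 1 gives $\|\Sigma^{(1)}u-e_i\|_\infty\le C\lambda$ for the \emph{population} covariance, although $u$ may be far from $\Omega^{(1)}e_i$. It is an approachability strategy in the sense of \citet{blackwell}, with an exponential potential \citep{cesa}. Step 2 is the sparse correction used in transfer learning \citep{bastani,licaili}, here applied to an initial vector that need not be consistent. Step 3 checks whether the correction has restored the equations without changing the variance.

\subsection{Minimax Optimality}
\begin{theorem}\label{thm:upper}
Let $p\ge C$, $n\ge Cs\log p$ and $p^{-3}\le\alpha\le1/4$, and let $\phi$ be Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item Under Conditions (1) and (2), a node $i\notin T_k$ is flagged with probability at most $\alpha$.
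\item $\ell(\phi)\le Cr_n$.
\item Let $\alpha=p^{-3}$. For every line there is a set $J$, contained in two intervals of length $Cr_n$, such that
\[
\bbP_\xi(\xi\notin J\text{ and }i\text{ is not flagged})\le p^{-4}\qquad\text{for all }\xi\in\Xi .
\]
The set $J$ depends only on $u$, on $\Sigma^{(1)}$ and on the map $\xi\mapsto\Sigma^{(k)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K=2$, $0<\alpha\le1/4$, $\eta<1/2$ and $3\le s\le p^\eta$, with $p$ sufficiently large given $\eta$. Suppose that a test $\phi$ flags $i$ with probability at most $\alpha$ whenever Conditions (1) and (2) hold and $i\notin T_2$. Then
\[
\ell(\phi)\ge c\min\{1,r_n\},
\]
where $c>0$ depends only on $\eta$. This remains true if both the null models and the lines are restricted to diagonal $\Psi$ and to pairs of DAGs that have a common ordering and at most $s$ edges in total.
\end{theorem}
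\begin{proof}
Both theorems are proved in Appendix~\ref{app:A}.
\end{proof}

\begin{remark}
In the range of Theorem~\ref{thm:lower}, a sample size of order $s\log p$ is necessary and sufficient for a small constant blind length. Density, confounding and reversed edges affect only the constant factor. The two-node example shows that two intervals are needed in part (c), one at $b$ and one at $-b$. Parts (b) and (c) do not use Condition (2).
\end{remark}

As in the variable selection theorem of \citet{lizhou}, a signal that recurs in several data sets is easier to find. Let $T=\bigcup_kT_k$, and let $\widehat T$ be the set of nodes flagged for at least one $k$ at level $\alpha=p^{-3}$.

\begin{corollary}\label{cor}
Let $p\ge C$, $K\le p$ and $n\ge Cs\log p$. Allow the parameters to be random, with Conditions (1) and (2) holding almost surely. Then $\bbP(\widehat T\subseteq T)\ge1-1/p$. Suppose further that in each of $m$ non-baseline data sets one outgoing weight of $i$ is specified, and that given all other parameters these $m$ weights are independent with densities at most $1/\rho$. Then
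\[
\bbP(i\notin\widehat T)\le(Cr_n/\rho)^m+p^{-3}.
\]
\end{corollary}

\section{Differential DAG Analysis via Regulator Detection}\label{sec:dag}
\subsection{From Regulators to Counterfactual Maps}
Once the regulators are known, we can ask what their changes do to the rest of the network. Put $A=(I-(B^{(1)})^\T)^{-1}$ and
\begin{equation}\label{eq:Z}
Z^{(k)}=A\,(I-(B^{(k)})^\T)=I-A(\Delta^{(k)})^\T .
\end{equation}
If the same error vector is used in \eqref{eq:sem} for both populations, then $X^{(1)}=Z^{(k)}X^{(k)}$. Thus $Z^{(k)}$ gives the values that an individual from population $k$ would have had under the baseline network. Its columns outside $T$ are those of the identity. If the DAGs have a common ordering, then $Z^{(k)}$ is unit lower triangular in that ordering.

In this section Condition (2) is strengthened as follows.
\begin{enumerate}[label=(\arabic*),start=3]
\item The matrices $B^{(1)}$ and $\Psi$ are fixed, and every $\Delta^{(k)}$ vanishes outside a fixed unknown set $\cE$ of at most $s$ edges. The entries $\Delta^{(k)}_{ih}$, for $(i,h)\in\cE$ and $k\ge2$, are independent with densities at most $1/\rho$, where $\rho\le1$. Almost surely, every $B^{(k)}$ is acyclic and Condition (1) holds.
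\end{enumerate}
Independent weights across data sets are also used in the prior and the simulations of \citet{lizhou}. Here they are required only on $\cE$. Probabilities below refer to both the weights and the data.

Call $S\subseteq\widehat T$ \emph{balanced} if
\[
|\log\det\widehat\Sigma^{(k)}_{SS}-\log\det\widehat\Sigma^{(1)}_{SS}|\le C_3s^{3/2}\lambda\qquad\text{for all }k,
\]
where $C_3$ is a sufficiently large constant. We search for an ordering of $\widehat T$ whose initial segments are all balanced. This is a version of orientation by invariant residual variances \citep{wang18}, and dynamic programming does it by visiting $2^{|\widehat T|}$ sets. If there is no such ordering, we report that the DAGs have no common ordering. Otherwise, writing $T$ for $\widehat T$ and $P=[p]\setminus T$, we set
\begin{equation}\label{eq:Zhat}
\widehat Z^{(k)}_{TT}=\chol(\widehat\Sigma^{(1)}_{TT})\,\chol(\widehat\Sigma^{(k)}_{TT})^{-1},\qquad
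\widehat Z^{(k)}_{PT}=\widehat\Theta^{(1)}\widehat Z^{(k)}_{TT}-\widehat\Theta^{(k)} .
\end{equation}
Here $\chol$ is the lower Cholesky factor in the ordering found, and $\widehat\Theta^{(k)}=\widehat\Sigma^{(k)}_{PT}(\widehat\Sigma^{(k)}_{TT})^{-1}$. The remaining columns of $\widehat Z^{(k)}$ are those of the identity.

\begin{theorem}\label{thm:map}
Assume Condition (3), $p\ge C$ and $2\le K\le p$. Let $\gamma\in(0,1)$, and suppose that
\[
\varepsilon:=\frac{s^4}{\rho}\Bigl(\frac{2^s}{\gamma}\Bigr)^{1/(K-1)}\Bigl(\frac{\log p}{n}\Bigr)^{1/4}\le c .
\]
With probability at least $1-2\gamma-2/p$, we have $\widehat T=T$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If the DAGs have a common ordering, then the search returns an ordering, and every row of every $\widehat Z^{(k)}-Z^{(k)}$ has norm at most $C\varepsilon$.
\item Suppose that the search returns an ordering, whether or not a common one exists. List $T$ in that order, followed by the other nodes. Then the part of each $Z^{(k)}$ above the diagonal has Frobenius norm at most $C\varepsilon$.
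\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{remark}
The search therefore tests the common ordering assumption against models whose counterfactual maps are not nearly triangular in any one ordering. The required sample size is $\log p$ times a factor free of $p$. That factor is exponential in $s$ for $K=2$, and polynomial in $s$ once $K-1\ge s/\log(2s)$.
\end{remark}

\subsection{Recovering the Changed Edges}
By \eqref{eq:Z}, column $i$ of $I-Z^{(k)}$ is a linear combination of the columns of $A$ indexed by $H_i=\{h:(i,h)\in\cE\}$. One such combination does not separate direct targets from their descendants. Sufficiently many combinations span the whole subspace, and its pivots are the direct targets.

Suppose that $1,\dots,p$ is a known common ordering, that $|H_i|\le d$ for all $i$, and that $K\ge d+1$. Compute \eqref{eq:Zhat} in this ordering. For each $i\in\widehat T$, form the row vectors
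\[
\widehat y_j=\bigl((I-\widehat Z^{(k)})_{ji}\bigr)_{k=2}^{d+1}\in\bbR^d,\qquad j\in[p].
\]
Start with $\widehat H_i=\emptyset$ and scan $j=1,\dots,p$, stopping if $|\widehat H_i|=d$. Add $j$ to $\widehat H_i$ if the matrix with rows $\widehat y_h$, $h\in\widehat H_i\cup\{j\}$, has smallest singular value greater than $C_4ds\lambda$. Here $C_4$ is a sufficiently large constant.

\begin{theorem}\label{thm:edges}
Assume Condition (3), a known common ordering, and $\max_i|H_i|\le d\le s$.
\begin{enumerate}[label=(\alph*)]
\item Let $d+1\le K\le p$, $p\ge C$, $\gamma\in(0,1)$ and $n\ge C^ds^4(\gamma\rho)^{-4}\log p$. Then the procedure recovers $\cE$ exactly with probability at least $1-2\gamma-2/p$.
\item Let $2\le K\le d$ and $p\ge K+2$, and let $\rho$ be sufficiently small given $d$. Then every estimator of $\cE$ errs with probability at least $1/4$ for some model in this class, even if it is given $\Sigma^{(1)},\dots,\Sigma^{(K)}$.
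\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}. The models used for part (b) have correlated errors.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For well-conditioned Gaussian models with a shared error covariance, the cost of detecting differential regulators depends on their number and not on the density of the networks. When a few edges vary independently, the regulators also lead to the counterfactual maps and, given an ordering and enough data sets, to the changed edges.

Several questions remain. The lower bound requires $s\le p^\eta$ with $\eta<1/2$. We do not claim that the sample sizes in Theorems~\ref{thm:map} and~\ref{thm:edges}(a) are optimal, and we do not know whether their exponential factors can be removed. The tuning constants depend on $\kappa$ and have not been optimized or studied numerically. Finally, our procedures are not Bayesian, and we prove nothing about the sampler of \citet{lizhou}. It would be interesting to find a posterior distribution that attains the rate of Theorem~\ref{thm:upper} in dense networks.

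\newpage
\appendix
\noindent\textbf{\LARGE Appendices}
\numberwithin{equation}{section}

\section{Proofs for Regulator Detection}\label{app:A}
\subsection{Preliminaries}
Let $\widehat\Sigma$ be the sample covariance of $n$ draws from $\mathcal N_p(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Bernstein's inequality gives, for fixed vectors $y,y'$ and all $x>0$,
\begin{equation}\label{eq:bern}
\bbP\Bigl(|y^\T(\widehat\Sigma-\Sigma)y'|>C\|y\|\|y'\|\bigl(\sqrt{x/n}+x/n\bigr)\Bigr)\le2e^{-x}.
\end{equation}
By Theorem 1 of \citet{rwy}, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:re}
(y^\T\widehat\Sigma y)^{1/2}\ge\frac{\|y\|}{4\sqrt\kappa}-9\sqrt\kappa\,\lambda\|y\|_1\qquad\text{for all }y\in\bbR^p.
\end{equation}

The first lemma analyzes Step 1. It uses no sparsity.

\begin{lemma}\label{lem:inv}
Assume Condition (1) and $n\ge C\log p$. Then $\|u\|\le\kappa$, and $\|\Sigma^{(1)}u-e_i\|_\infty\le C\lambda$ with probability at least $1-2p^{-5}$.
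\end{lemma}
\begin{proof}
The first claim holds because $\|u_t\|\le\kappa$. Let $Y_t=G_t-G_{t-1}$, and let $\bbE_t$ denote expectation given $x_1,\dots,x_{t-1}$. Then $\mu_t:=\bbE_tY_t=e_i-\Sigma^{(1)}u_t$. If $f_t\neq0$,
\begin{equation}\label{eq:drift}
f_t^\T\mu_t=f_{t,i}-\kappa\,\frac{f_t^\T\Sigma^{(1)}f_t}{\|f_t\|}\le\|f_t\|-\|f_t\|=0,
\end{equation}
and $f_t^\T\mu_t=0$ otherwise. Conditionally, each coordinate of $Y_t$ is a bounded constant minus a product of two centered Gaussian variables with bounded variances. Since $\lambda\le c$, it follows that
\begin{equation}\label{eq:mgf}
\bbE_te^{\pm\lambda Y_{t,j}}\le1\pm\lambda\mu_{t,j}+C\lambda^2 .
\end{equation}
Put $\Phi_t=\sum_j\cosh(\lambda G_{t,j})$. By \eqref{eq:mgf} and \eqref{eq:drift},
\[
\bbE_t\Phi_t\le(1+C\lambda^2)\Phi_{t-1}+\lambda f_t^\T\mu_t\le(1+C\lambda^2)\Phi_{t-1}.
\]
Hence $\bbE\Phi_n\le pe^{Cn\lambda^2}=p^{C+1}$. Markov's inequality gives $\|G_n\|_\infty\le C\lambda^{-1}\log p=Cn\lambda$ with probability at least $1-p^{-5}$.

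Inequality \eqref{eq:mgf} also gives $\bbE_te^{\pm\lambda(Y_{t,j}-\mu_{t,j})}\le e^{C\lambda^2}$. By Chernoff's bound and a union bound, $\|G_n-\sum_t\mu_t\|_\infty\le Cn\lambda$ with probability at least $1-p^{-5}$. Finally, $\sum_t\mu_t=n(e_i-\Sigma^{(1)}u)$.
\end{proof}

Fix $u$. We call $w$ an \emph{$r$-certificate} for a covariance matrix $\Sigma$ if $w-u$ has at most $s$ nonzero entries, $w_i=u_i$, and
\[
\|\Sigma w-e_i\|_{(s)}\le r,\qquad |w^\T\Sigma w-u^\T\Sigma^{(1)}u|\le r^2 .
\]
The next lemma shows that Step 2 finds a certificate when $i$ is not a regulator.

\begin{lemma}\label{lem:null}
Assume Conditions (1) and (2), $i\notin T_k$ and $n\ge Cs\log p$. With probability at least $1-Cp^{-5}$, the vector $w$ of Step 2 has $\|w\|\le C$ and is a $C\sqrt s\lambda$-certificate for $\Sigma^{(k)}$.
\end{lemma}
\begin{proof}
Write $T=T_k$ and $P=[p]\setminus T$. Condition on a value of $u$ for which $g=\Sigma^{(1)}u-e_i$ has $\|g\|_\infty\le C\lambda$.

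\emph{The population correction.} By \eqref{eq:prec}, $\Omega^{(l)}_{PP}$ involves only the rows of $B^{(l)}$ in $P$, so it is the same for $l=1$ and $l=k$. Let $\Gamma$ be its inverse. For $l\in\{1,k\}$, let $u^{(l)}$ be the vector that equals $u$ on $P$ and satisfies $(\Sigma^{(l)}u^{(l)})_T=0$. The Schur complement formula gives $(\Sigma^{(l)}u^{(l)})_P=\Gamma u_P$. Therefore neither $\Sigma^{(l)}u^{(l)}$ nor $(u^{(l)})^\T\Sigma^{(l)}u^{(l)}$ depends on $l$.

The vector $q=u-u^{(1)}$ is supported on $T$. Since $i\notin T$, it solves $\Sigma^{(1)}_{TT}q_T=g_T$, so $\|q\|\le C\sqrt s\lambda$. Also $q^\T\Sigma^{(1)}u^{(1)}=0$. With $w^*=u^{(k)}$, we obtain
\begin{equation}\label{eq:oracle}
\Sigma^{(k)}w^*=e_i+g-\Sigma^{(1)}q,\qquad (w^*)^\T\Sigma^{(k)}w^*=u^\T\Sigma^{(1)}u-q^\T\Sigma^{(1)}q .
\end{equation}
In particular $\|w^*\|\le\kappa^2$. The vector $v^*=w^*-u$ is supported on $T$.

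\emph{The Lasso.} By \eqref{eq:bern}, $\|(\widehat\Sigma^{(k)}-\Sigma^{(k)})w^*\|_\infty\le C\lambda$ with probability at least $1-p^{-5}$. Let $y=\widehat v-v^*$, so that $y_i=0$. Optimality of $\widehat v$ and \eqref{eq:oracle} give
\begin{align*}
y^\T\widehat\Sigma^{(k)}y&\le-2y^\T\widehat\Sigma^{(k)}w^*+2C_1\lambda\,(2\|y_T\|_1-\|y\|_1)\\
&\le C\lambda\|y\|_1+(C+4C_1)\sqrt s\lambda\|y\|-2C_1\lambda\|y\|_1,
\end{align*}
where $C$ does not depend on $C_1$. Fix $C_1\ge C$. The left side is nonnegative, so $\|y\|_1\le5\sqrt s\|y\|$. Since $\sqrt s\lambda\le c$, inequality \eqref{eq:re} now gives $y^\T\widehat\Sigma^{(k)}y\ge\|y\|^2/(64\kappa)$. Hence $\|y\|\le C\sqrt s\lambda$.

\emph{Truncation.} The vector $v$ is a best $s$-sparse approximation of $\widehat v$. Thus $y'=w-w^*=v-v^*$ has $\|y'\|\le2\|y\|$. It has at most $2s$ nonzero entries, and $y'_i=0$. By \eqref{eq:oracle},
\[
\|\Sigma^{(k)}w-e_i\|_{(s)}\le\sqrt s\|g\|_\infty+\kappa\|q\|+\kappa\|y'\|\le C\sqrt s\lambda
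\]
and
\[
w^\T\Sigma^{(k)}w-u^\T\Sigma^{(1)}u=2(y')^\T(g-\Sigma^{(1)}q)+(y')^\T\Sigma^{(k)}y'-q^\T\Sigma^{(1)}q .
\]
Each term on the right is at most $Cs\lambda^2$ in absolute value.
\end{proof}

The third lemma takes the place of a faithfulness assumption. It is deterministic. Along a line, we write $\Sigma(\xi)$ for $\Sigma^{(k)}$.

\begin{lemma}\label{lem:two}
For every $u$, every line and every $r>0$, the set of $\xi\in\Xi$ for which $\Sigma(\xi)$ has an $r$-certificate is contained in two intervals of length $Cr$.
\end{lemma}
\begin{proof}
Take $\xi_0\in\Xi$. Let $B$ be the value of $B^{(k)}$ at $\xi_0$, and put $\Sigma=\Sigma(\xi_0)$ and $a=(I-B^\T)^{-1}e_h$. By acyclicity, $a_h=1$ and $a_i=0$. Since $I-B^\T-te_he_i^\T=(I-B^\T)(I-tae_i^\T)$ and $(I-tae_i^\T)^{-1}=I+tae_i^\T$,
\begin{equation}\label{eq:line}
\Sigma(\xi_0+t)=(I+tae_i^\T)\,\Sigma\,(I+te_ia^\T).
\end{equation}
The $(h,h)$ entry of this matrix is at least $t^2/\kappa$, so $\Xi$ has diameter at most $\kappa$. We may therefore assume $r\le1/2$.

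Suppose that $\xi_{-}<\xi_0<\xi_{+}$ lie in $\Xi$ and have $r$-certificates $w_-,w_0,w_+$. We show that $\xi_-$ or $\xi_+$ is within $Cr$ of $\xi_0$. This suffices, because a maximal subset with pairwise distances greater than $Cr$ then has at most two points.

The numbers $\xi_\pm-\xi_0$ have opposite signs. Choose one of them, $t$, with $t\,a^\T w_0\le0$, and let $w$ be the corresponding certificate. Write $\Sigma(\xi_0+t)w=\beta e_i+g$ with $g_i=0$. Then $\beta\ge1/2$ and $\|g\|_{(s)}\le r$. Define
\[
\bar w=w+t(a^\T w)e_i,\qquad z=e_i-ta,\qquad y=w_0-\bar w .
\]
By \eqref{eq:line} and $a_i=0$,
\[
\Sigma\bar w=\beta z+g,\qquad \bar w^\T\Sigma\bar w=w^\T\Sigma(\xi_0+t)w,\qquad z^\T\bar w=w_i=u_i .
\]
As $(w_0)_i=u_i$, the last identity gives $z^\T y=-t\,a^\T w_0\ge0$. Apart from coordinate $i$, the vector $y$ has at most $2s$ nonzero entries, so $|g^\T y|\le\sqrt2\,r\|y\|$. Both certificates have variance within $r^2$ of $u^\T\Sigma^{(1)}u$, and hence
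\[
2r^2\ge w_0^\T\Sigma w_0-\bar w^\T\Sigma\bar w=2\beta z^\T y+2g^\T y+y^\T\Sigma y\ge\|y\|^2/\kappa-2\sqrt2\,r\|y\| .
\]
Thus $\|y\|\le Cr$. Finally, $(\Sigma y)_h=(\Sigma w_0)_h+\beta t-g_h$, where $|(\Sigma w_0)_h|\le r$ and $|g_h|\le r$. Therefore $|t|\le Cr$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The second halves of the data are independent of $(u,w)$. Define
\[
R=\|(\widetilde\Sigma^{(k)}-\Sigma^{(k)})w\|_{(s)}+|w^\T(\widetilde\Sigma^{(k)}-\Sigma^{(k)})w|^{1/2}+|u^\T(\widetilde\Sigma^{(1)}-\Sigma^{(1)})u|^{1/2}.
\]
Condition on $(u,w)$ with $\|w\|$ bounded by a constant. Apply \eqref{eq:bern} to each coordinate in the first term, using $\|\cdot\|_{(s)}\le\sqrt s\|\cdot\|_\infty$, and directly to the other two terms. Since $p^{-3}\le\alpha\le1/4$ and $n\ge C\log p$, this gives
\begin{equation}\label{eq:R}
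\bbP(R>Cr_n\mid u,w)\le\alpha^2,\qquad \bbE[R^2\mid u,w]\le Cr_n^2,
\end{equation}
where $C$ also depends on the bound for $\|w\|$.

(a) The constants in Lemma~\ref{lem:null} do not depend on $C_2$. By that lemma and \eqref{eq:R}, for large $C_2$ all three checks in Step 3 pass except with probability at most $\alpha^2+Cp^{-5}\le\alpha$.

(b) Fix a line. The law of $u$ does not depend on $\xi$. Given $u$, let $\varrho(\xi)$ be the infimum of those $r$ for which $\Sigma(\xi)$ has an $r$-certificate. It is an infimum of continuous functions of $\xi$, so it is measurable. If $i$ is not flagged, then $\|w\|\le C_2$ and $\varrho(\xi)\le Cr_n+R$. By \eqref{eq:R} and Markov's inequality,
\[
\bbP_\xi(i\text{ is not flagged}\mid u)\le\min\{1,\,Cr_n^2/\varrho(\xi)^2\}.
\]
By Lemma~\ref{lem:two}, the set $\{\xi\in\Xi:\varrho(\xi)<r\}$ has measure at most $Cr$. The layer-cake formula therefore bounds the integral of the right side over $\Xi$ by $\int_0^1Cr_nx^{-1/2}\,dx\le Cr_n$. Now average over $u$.

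(c) Take $J=\{\xi\in\Xi:\varrho(\xi)<Cr_n\}$ with $C$ large, and use Lemma~\ref{lem:two} and the first bound in \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim is a union bound over at most $p^2$ tests. For the second, condition on all parameters other than the $m$ specified weights, and on $u$. These weights remain independent with densities at most $1/\rho$, and the $m$ sets $J$ of Theorem~\ref{thm:upper}(c) are now fixed. All the weights fall in their respective sets with probability at most $(Cr_n/\rho)^m$. By part (c), the probability that some weight falls outside its set and $i$ is never flagged is at most $mp^{-4}\le p^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $i=1$. Consider the line with $\Psi=I$, $B^{(1)}=0$, and a single edge $1\to2$ of weight $\xi$ in the second graph. Denote the law of the data by $\bbP_\xi$. We take $|\xi|$ below a small absolute constant. All covariance matrices below are then within $1/2$ of the identity in operator norm, so Condition (1) holds. We treat the two terms of $r_n$ separately.

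\emph{The term $(\log(1/\alpha)/n)^{1/4}$.} Replace the edge by $2\to1$ with the same weight. In this model node 1 is not a regulator. The covariance of $(X_1,X_2)$ in the second data set changes from
\[
\begin{pmatrix}1&\xi\\ \xi&1+\xi^2\end{pmatrix}\qquad\text{to}\qquad\begin{pmatrix}1+\xi^2&\xi\\ \xi&1\end{pmatrix}.
\]
The Kullback--Leibler divergence is $\xi^4/2$ per observation, or $n\xi^4$ in total. If $\pi$ is the probability that $\phi$ flags node 1 under $\bbP_\xi$, the data processing inequality gives $\pi\log(1/\alpha)-\log2\le n\xi^4$. Hence $\pi\le3/4$ whenever $\xi^4\le\log(1/\alpha)/(4n)$.

\emph{The term $\sqrt{s\log p/n}$.} We reverse the edge again and hide the change in the variances with weak regulators. The mixture is of the kind used by \citet{ren} and \citet{caiguo}. Let $m=\lfloor(s-1)/2\rfloor\ge s/4$, $\tau=\xi^2/(1+\xi^2)$ and $W=(X_3,\dots,X_p)$. Let $f,f'\in\bbR^{p-2}$ be independent, each equal to $\sqrt{\tau/m}$ on a uniformly random set of $m$ coordinates and zero elsewhere. Take $\Psi=\mathrm{diag}(1-\tau,1,\dots,1)$, give the nodes of $W$ no parents, and set
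\begin{align*}
&\text{data set 1:}&X_2&=\zeta_2,&X_1&=f^\T W+\zeta_1,\\
&\text{data set 2:}&X_2&=\sqrt{1+\xi^2}\,(f')^\T W+\zeta_2,&X_1&=\frac{\xi}{1+\xi^2}X_2+\zeta_1 .
\end{align*}
These DAGs have a common ordering and at most $2m+1\le s$ edges in total. Node 1 has no outgoing edge, so $\phi$ flags it with probability at most $\alpha$ under the mixture $\mathbb Q$ over $f,f'$.

In each data set, $(X_1,X_2)$ has the same law as under $\bbP_\xi$. The likelihood ratio of one observation from data set 1 with respect to $\bbP_\xi$ is $L_f(X_1,W)$. Here $L_f$ is the density ratio, relative to independence, of a standard normal variable and a standard normal vector with cross-covariance $f$. For data set 2 it is $L_{f'}(X_2/\sqrt{1+\xi^2},W)$. With $M_f=\left(\begin{smallmatrix}0&f^\T\\ f&0\end{smallmatrix}\right)$, Gaussian integration under independence gives
\[
\bbE[L_fL_{\tilde f}]=\det(I-M_fM_{\tilde f})^{-1/2}=(1-f^\T\tilde f)^{-1}.
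\]
For an independent copy $\tilde f$ of $f$, we have $f^\T\tilde f=\tau N/m$, where $N$ is the overlap of the two supports. The moment generating function of $N$ is at most that of a binomial variable with parameters $m$ and $m/(p-2)$ \citep[Theorem 4]{hoeffding}. Since $\tau\le1/2$,
\[
1+\chi^2(\mathbb Q\,\|\,\bbP_\xi)=\bigl(\bbE(1-\tau N/m)^{-2n}\bigr)^2\le\bigl(\bbE e^{4n\tau N/m}\bigr)^2\le\exp\Bigl(\frac{2m^2e^{4n\tau/m}}{p-2}\Bigr).
\]
If $\xi^2\le(1/2-\eta)\,m\log p/(4n)$, the exponent is at most $2p^{1/2+\eta}/(p-2)$, which tends to zero. For large $p$ the total variation distance is then at most $1/4$, so $\pi\le\alpha+1/4\le1/2$.

Together, the two cases show that $\phi$ misses node 1 with probability at least $1/4$ for all $|\xi|\le c\min\{1,r_n\}$. \qed

\section{Proofs for Differential DAG Analysis}\label{app:B}
\subsection{Preliminaries}
Under Condition (3), $T$ is almost surely the set of starting points of the edges in $\cE$, so it is not random. Let $P=[p]\setminus T$. We often drop the superscript of $Z^{(k)}$ and $\Delta^{(k)}$.

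If $\Sigma'=M\Sigma M^\T$ and both $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/\kappa,\kappa]$, then the singular values of the square matrix $M$ also lie in $[1/\kappa,\kappa]$. This applies to $A$ and to each $I-(B^{(k)})^\T$, so $\|\Delta\|\le2\kappa$. Since $Z_{TP}=0$ and $Z_{PP}=I$, we have $X^{(1)}_T=Z_{TT}X^{(k)}_T$ and $X^{(1)}_P=X^{(k)}_P+Z_{PT}X^{(k)}_T$. Taking covariances in the first identity, and conditional expectations given $X^{(k)}_T$ in the second, yields
\begin{equation}\label{eq:blocks}
\Sigma^{(1)}_{TT}=Z_{TT}\Sigma^{(k)}_{TT}Z_{TT}^\T,\qquad Z_{PT}=\Theta^{(1)}Z_{TT}-\Theta^{(k)},
\end{equation}
where $\Theta^{(k)}=\Sigma^{(k)}_{PT}(\Sigma^{(k)}_{TT})^{-1}$. Thus the singular values of $Z_{TT}$ lie in $[1/\kappa,\kappa]$. Each graph is acyclic, so $\det Z_{TT}=\det Z=1$.

Apply \eqref{eq:bern} on a $1/4$-net of the unit sphere of $\bbR^{T\cup\{j\}}$, which can be taken to have at most $9^{s+1}$ points. For $K\le p$ and $n\ge Cs\log p$, this shows that with probability at least $1-p^{-2}$,
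\begin{equation}\label{eq:cov}
\|\widehat\Sigma^{(k)}_{SS}-\Sigma^{(k)}_{SS}\|\le C\sqrt s\lambda\qquad\text{for all }k\text{ and all }S=T\cup\{j\},\ j\in[p].
\end{equation}

\begin{lemma}\label{lem:chol}
Suppose that \eqref{eq:cov} holds, $\widehat T=T$, and $Z_{TT}$ has unit diagonal. Fix an ordering of $T$, and let $R$ be the part of $Z_{TT}$ above the diagonal. If $\|R\|_F+s\lambda\le c$, then every row of $\widehat Z-Z$ has norm at most $C(\|R\|_F+s\lambda)$.
\end{lemma}
\begin{proof}
At a matrix with Cholesky factor $L$, the derivative of $\chol$ in a direction $E$ is $L$ times the lower triangular part of $L^{-1}E(L^{-1})^\T$, with the diagonal halved. So $\chol$ is $C$-Lipschitz in Frobenius norm on the convex set of symmetric matrices with eigenvalues in $[1/(2\kappa),2\kappa]$.

The matrix $M=Z_{TT}-R$ is unit lower triangular, so $M=\chol(M\Sigma^{(k)}_{TT}M^\T)\chol(\Sigma^{(k)}_{TT})^{-1}$. By \eqref{eq:blocks}, $\|M\Sigma^{(k)}_{TT}M^\T-\Sigma^{(1)}_{TT}\|_F\le C\|R\|_F$. By \eqref{eq:cov}, the sampling errors on $T\times T$ have Frobenius norm at most $Cs\lambda$. Hence $\|\widehat Z_{TT}-Z_{TT}\|_F\le C(\|R\|_F+s\lambda)$. Each row of $\Theta^{(l)}$ has bounded norm and, by \eqref{eq:cov}, is estimated within $C\sqrt s\lambda$. The second identity in \eqref{eq:blocks} gives the claim for the rows in $P$.
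\end{proof}

The next lemma shows that a set with nearly invariant determinant is nearly unaffected by the other regulators. It does not assume a common ordering.

\begin{lemma}\label{lem:bal}
Assume Condition (3). Let $\nu>0$ and $t=Cs\rho^{-1}(2^s/\gamma)^{1/(K-1)}\sqrt\nu$, and suppose that $t\sqrt s\le c$. With probability at least $1-\gamma$, every $S\subseteq T$ with
\begin{equation}\label{eq:pass}
|\log\det\Sigma^{(k)}_{SS}-\log\det\Sigma^{(1)}_{SS}|\le\nu
\end{equation}
for all $k\ge2$ satisfies $\|Z^{(k)}_{S,T\setminus S}\|_F\le Cst$ for all $k\ge2$.
\end{lemma}
\begin{proof}
Give $\bbR^T$ the inner product defined by $(\Sigma^{(1)}_{TT})^{-1}$. Its distance, denoted by $\dist$, is equivalent to the Euclidean one up to constants. Let $a_h$ be the restriction to $T$ of column $h$ of $A$. Column $i$ of $Z_{TT}$ is
\begin{equation}\label{eq:col}
z_i=e_i-\sum_{h\in H_i}\Delta_{ih}a_h .
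\end{equation}
By \eqref{eq:blocks}, the Gram matrix of these columns is $(\Sigma^{(k)}_{TT})^{-1}$, and $\det\Sigma^{(k)}_{TT}=\det\Sigma^{(1)}_{TT}$. Fix a nonempty proper subset $S$ of $T$, and put $U=T\setminus S$. Jacobi's identity gives
\[
\det\Sigma^{(k)}_{SS}=\det\Sigma^{(1)}_{TT}\cdot\det\mathrm{Gram}(z_i:i\in U).
\]

\emph{Anti-concentration.} Fix $k$ and an edge $(i,h)\in\cE$ with $i\in U$. Condition on all weights except $\Delta^{(k)}_{ih}$. This fixes $V=\mathrm{span}(z_l:l\in U\setminus\{i\})$. The Gram determinant is then a fixed multiple of $Q=\dist(z_i,V)^2$. The function $Q$ is quadratic in $\Delta^{(k)}_{ih}$ with leading coefficient $\dist(a_h,V)^2$, and $Q\le\kappa$ almost surely. Inequality \eqref{eq:pass} thus confines $Q$ to a fixed interval of length at most $2\kappa\nu$. If $\dist(a_h,V)\ge t$, it confines $\Delta^{(k)}_{ih}$ to a set of measure at most $C\sqrt\nu/t$.

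Call $k$ bad for $S$ if \eqref{eq:pass} holds for $k$ and $\dist(a_h,\mathrm{span}(z_l:l\in U))\ge t$ for some $(i,h)\in\cE$ with $i\in U$. We have shown that this has probability at most $Cs\sqrt\nu/(\rho t)\le(\gamma/2^s)^{1/(K-1)}$. These events are independent over $k$. Hence, with probability at least $1-\gamma$, there is no $S$ for which every $k\ge2$ is bad.

\emph{Conclusion.} On this event, let $S$ satisfy \eqref{eq:pass} for all $k$, and choose an index $k$ that is not bad. Every $a_h$ with $h\in\bigcup_{i\in U}H_i$ is then within $t$ of the column space of $Z_{TU}$. Note that $\sum_h|\Delta_{ih}|\le2\kappa|H_i|^{1/2}$ and $\sum_i|H_i|\le s$. By \eqref{eq:col}, there are matrices $M$ and $F$, with $M$ square, such that
\[
I_{TU}=Z_{TU}M+F,\qquad \|F\|_F\le C\sqrt s\,t\le1/2 .
\]
For every $x$ we get $\kappa\|Mx\|\ge\|Z_{TU}Mx\|\ge\|x\|/2$, so $\|M^{-1}\|\le2\kappa$. The rows in $S$ read $Z_{SU}M=-F_{SU}$, and therefore $\|Z_{SU}\|\le C\sqrt s\,t$.

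Each $a_h$ above equals $Z_{TU}x$ for some $\|x\|\le C$, up to an error of norm at most $Ct$. Thus $\|(a_h)_S\|\le C\sqrt s\,t$. This bound does not involve $k$. Substituting it in \eqref{eq:col} for an arbitrary data set gives $\|Z_{SU}\|_F^2\le C\sum_i|H_i|\,st^2\le Cs^2t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:map}}
The assumption $\varepsilon\le c$ implies $n\ge Cs\log p$ and $s\lambda\le\varepsilon$. At level $p^{-3}$ we have $r_n\le C\sqrt{s\lambda}$, so it also implies $Cr_n/\rho\le(\gamma/2^s)^{1/(K-1)}$. Corollary~\ref{cor} with $m=K-1$ gives
\[
\bbP(\widehat T\ne T)\le p^{-1}+s\gamma2^{-s}+p^{-2}\le\gamma+p^{-1}+p^{-2}.
\]
On the event \eqref{eq:cov}, every log determinant over a subset of $T$ is estimated within $Cs^{3/2}\lambda$. For large $C_3$, a set with exactly invariant determinant is therefore balanced. Conversely, every balanced set satisfies \eqref{eq:pass} with $\nu=2C_3s^{3/2}\lambda$. For this $\nu$, the number $t$ in Lemma~\ref{lem:bal} satisfies $s^{3/2}t\le C\varepsilon$. We work on the intersection of $\{\widehat T=T\}$, \eqref{eq:cov} and the event of Lemma~\ref{lem:bal}, which has probability at least $1-2\gamma-2/p$.

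Suppose that an ordering is returned. The entries of row $j$ of $Z_{TT}$ above the diagonal lie in the block $Z_{S,T\setminus S}$, where $S$ is the initial segment ending at $j$. Hence the part $R$ above the diagonal has $\|R\|_F\le Cs^{3/2}t\le C\varepsilon$. Since the columns in $P$ are those of the identity, this proves (b).

If a common ordering exists, then $Z$ is unit lower triangular in it. Each initial segment $S$ of $T$ in that ordering has $\Sigma^{(1)}_{SS}=Z_{SS}\Sigma^{(k)}_{SS}Z_{SS}^\T$ with $\det Z_{SS}=1$, so it is balanced. The search therefore returns some ordering. The diagonal of $Z$ equals one in every ordering, so (b) and Lemma~\ref{lem:chol} give (a). \qed

\subsection{Proof of Theorem~\ref{thm:edges}}
(a) The sample size condition gives $Csr_n/\rho\le\gamma$. By Corollary~\ref{cor}, with probability at least $1-\gamma-2/p$ we have both $\widehat T=T$ and \eqref{eq:cov}. Lemma~\ref{lem:chol} with $R=0$ then shows that each entry of $\widehat y_j$ is within $C_4s\lambda$ of the corresponding entry of
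\[
y_j=\sum_{h\in H_i,\ h\le j}A_{jh}\,\delta_h,\qquad\text{where }\delta_h=(\Delta^{(k)}_{ih})_{k=2}^{d+1}.
\]
Every matrix examined by the scan has at most $d$ rows. Its singular values are thus estimated within $C_4ds\lambda$.

Fix $(i,h)\in\cE$ and condition on the other vectors $\delta_{h'}$, $h'\in H_i$. There are at most $d-1$ of them, so they have a common unit normal, and one of its coordinates is at least $d^{-1/2}$ in absolute value. The probability that $\delta_h$ is within $x$ of their span is therefore at most $2x\sqrt d/\rho$. Take $x=\gamma\rho/(2s\sqrt d)$. With probability at least $1-\gamma$, all of these at most $s$ distances exceed $x$. A unit vector in $\bbR^{H}$ with $|H|\le d$ has a coordinate of size at least $d^{-1/2}$. So on this event, for every $i$ and every nonempty $H\subseteq H_i$, the matrix $D_H$ with rows $\delta_h$, $h\in H$, has smallest singular value at least $x/\sqrt d$.

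Suppose inductively that the scan reaches $j$ with $\widehat H_i=H_i\cap[j-1]$, and let $H=\widehat H_i\cup\{j\}$. If $j\notin H_i$, the rows $y_h$, $h\in H$, lie in the span of $|H|-1$ vectors. Their smallest singular value is zero, so $j$ is not added. If $j\in H_i$, these rows form the matrix $A_{HH}D_H$. The matrix $A_{HH}$ has determinant one and norm at most $\kappa$, so its smallest singular value is at least $\kappa^{-d}$. The smallest singular value of $A_{HH}D_H$ is then at least
\[
\frac{\gamma\rho}{2sd\kappa^d}>2C_4ds\lambda,
\]
by the sample size condition, and $j$ is added. Hence $\widehat H_i=H_i$ for every $i\in T$.

(b) Let $H=\{2,\dots,K\}$, $j=K+1$ and $j'=K+2$, and let $c_0>0$ be sufficiently small given $d$. Draw $b,b'$ independently and uniformly from $[-c_0,c_0]^H$, and extend them by zeros to $\bbR^p$. Set
\[
(B^{(1)})^\T=e_jb^\T+e_{j'}(b')^\T,\qquad \Psi=(I-B^{(1)})^\T(I-B^{(1)}).
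\]
Then $\Sigma^{(1)}=I$ and $A=I+(B^{(1)})^\T$. The set $\cE$ consists of the edges from node 1 to $H$ and one further edge. That edge is $1\to j$ under the first hypothesis and $1\to j'$ under the second. In both cases $|\cE|=K\le d$.

Let the changes on the edges to $H$ form the square matrix $D=(\Delta^{(k)}_{1h})_{h,k\in H}$, where the entries of $D-c_0I$ are independent and uniform on $[0,\rho]$. Let the changes on the further edge form an independent row vector $\delta$, uniform on $[0,\rho]^H$. For small $c_0$ and $\rho$, Condition (3) holds for every $b,b'$, and $\|D^{-1}\|\le2/c_0$.

Since $\Sigma^{(1)}=I$, all the covariance matrices are determined by the maps $Z^{(k)}$. By \eqref{eq:Z}, these are determined by $D$ and by the rows $y_j,y_{j'}$, where $y_l=((I-Z^{(k)})_{l1})_{k=2}^K$. Under the two hypotheses, $(y_jD^{-1},\,y_{j'}D^{-1})$ equals
\[
\bigl(b_H^\T+\delta D^{-1},\ (b'_H)^\T\bigr)\qquad\text{and}\qquad\bigl(b_H^\T,\ (b'_H)^\T+\delta D^{-1}\bigr),
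\]
respectively. Given $(D,\delta)$, these are uniform on two translates of a cube of side $2c_0$. Their total variation distance is at most $\|\delta D^{-1}\|_1/c_0\le2d\rho/c_0^2$, which is at most $1/2$ for small $\rho$. Any estimator therefore has error probability at least $1/4$ on average over the two hypotheses and over $b,b'$. The same bound must hold for some fixed hypothesis and some fixed $b,b'$. \qed

\end{document}
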